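\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tx}{\mathrm{tx}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sa}{\mathrm{sa}}

\begin{document}

\title{Optimal Sampling and Transmission Thresholds up to Additive Constants in Symmetric Networks with Reliable Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a transmitter that keeps $n$ fully connected gossiping receivers up to date by sampling, transmitting or idling, so as to minimize Version Age of Information (VAoI) plus operating costs. Hasan and Arafa proved that the optimal policy has a sampling threshold, and a VAoI-difference threshold when all receivers but the oldest agree. We determine both thresholds up to additive constants that do not depend on the state or the truncation level. As in their difference theorem, links are symmetric, and the probability $q$ of receiving gossip in a slot exceeds the direct success probability $p$. For \emph{every} receiver profile, source rate and pair of costs, the decision to transmit follows a difference threshold outside a bounded window, whose center is given by optimal stopping of uncontrolled gossip. If the transmitter is fresh and all receivers but the oldest have VAoI $m$, the center is $npm/(q-p)$. The sampling threshold is located when all receivers but the oldest agree, and on any other profile whose predicted threshold exceeds an explicit constant. For equal receivers it grows linearly in their VAoI, with a slope independent of the sampling cost. For fixed $n$ and gossip reliability and zero costs, the window has width $O(\alpha/p)$, where $\alpha$ is the source rate, and this order cannot be reduced as $\alpha/p\to\infty$.
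\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{onitoring} and control applications need recent information about a remote source. Age of Information \cite{AoI} measures recency in units of time. Version Age of Information (VAoI) \cite{AoG} instead counts the source changes that a node has missed, and it is a standard metric for networks whose receivers \emph{gossip}, that is, forward their versions to one another.

When gossip and direct transmission share a channel, every transmission suspends the spread of the versions already in the network. A sampling slot lets gossip proceed, but postpones delivery of the version that the transmitter holds. Hasan and Arafa \cite{HA} model this tradeoff as an average-cost Markov Decision Process (MDP) and prove that its solution has two thresholds. Their arguments rest on monotonicity and do not give the threshold values. In this work we compute these values up to additive constants, for symmetric links with gossip more reliable than direct transmission.

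\subsection{Related Works}

Freshness in gossip networks is surveyed in \cite{Survey}. A threshold policy for a ring fed by an energy harvesting sensor is derived in \cite{DP}. For two receivers, \cite{HA1} establishes an age-difference threshold and expresses it through the unknown relative value function. The work \cite{HA2} adds costly sampling and treats both orderings of the link reliabilities.

The closest work is \cite{HA}, whose model we use. Its Theorem~1 states that sampling is optimal once the transmitter VAoI reaches a threshold that depends on the receivers. Its Theorem~2 assumes symmetric links, reliable gossip and receiver VAoIs $(m,\ldots,m,m+d)$, and states that the preference between transmitting and idling changes at most once as $d$ grows. The only quantitative estimate there is a sufficient condition for preferring transmission at $d=0$. Without gossip, joint sampling and transmission thresholds are studied in \cite{ZS,Gong,BU}.

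We borrow several standard ideas. Describing a relative value function at large states by a simpler draining problem is familiar from fluid models of queueing networks \cite{Meyn}. Our draining problem remains stochastic, and each version in it spreads by the push protocol of \cite{FG,Pittel} with lossy links. We simplify its costs by subtracting a potential, as in \cite{Ng}. The resulting thresholds are ratios optimized over stopping times, as in the Gittins index \cite{Gittins}.

\subsection{Contributions}

The question addressed here is:
\begin{quote}
\emph{At which VAoIs does the optimal policy change its action?}
\end{quote}
All our results assume symmetric links and $q>p$, the link hypotheses of \cite[Theorem~2]{HA}.
\begin{itemize}
\item We construct a piecewise linear function of the state that does not involve the source rate, the costs or the truncation level. Its sign decides whether to transmit wherever its magnitude exceeds an explicit constant (Theorem~\ref{thm:rule}).
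\item We locate the sampling threshold up to a constant on the profiles $(m,\ldots,m,m+d)$, and on every profile whose predicted threshold is large enough (Theorem~\ref{thm:sampling}).
\item We locate the switching point of \cite[Theorem~2]{HA} up to a constant. We also obtain a difference threshold on all profiles, with sampling included among the competing actions, outside a window of constant width (Theorem~\ref{thm:difference}).
\item For fixed $n$ and gossip reliability and zero costs, we show that the constant in Theorem~\ref{thm:rule} has the best possible order as $\alpha/p\to\infty$ (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{System Model}

\subsection{System State}

Time is slotted and there are $n\ge2$ receivers. The state is $s=(a,v)$, where $a$ is the transmitter VAoI and $v=(v_1,\ldots,v_n)$ is the \emph{profile} of receiver VAoIs. The state space $\mathcal S$ consists of the integer vectors with $0\le a\le v_i\le V_{\max}$. We write
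\[
m(v)=\min_i v_i,\qquad \Sigma(s)=\sum_{i=1}^n v_i .
\]
The order $\preceq$ and operations such as $(s-c)^+$ are coordinatewise, and $\one$ is the all-ones profile.

\subsection{Actions and Transitions}

After an action is chosen, the source produces $\delta\sim\mathrm{Bernoulli}(\alpha)$ new versions, and $s$ becomes $\min\{s+\delta,V_{\max}\}$. The action then takes effect.
\begin{itemize}
\item A \emph{transmission} to receiver $i$ replaces $v_i$ by $a$ with probability $p$, and otherwise changes nothing.
\item Under \emph{idling} ($\id$), each receiver sends its version to a uniformly chosen other receiver, succeeding with probability $p_v$. Each receiver keeps the freshest version available to it. The new profile is denoted by $Gv$.
\item Under \emph{sampling} ($\sa$), the profile also becomes $Gv$, and $a$ becomes $0$.
\end{itemize}
All random choices are independent, and $0<\alpha,p,p_v<1$. Idling and sampling slots are called \emph{gossip slots}, and $G^tv$ is the profile after $t$ of them with no source change. Let $F_u(s)$ be the next state under action $u$, and let $\hat F_u(s)$ be the next state with the same link outcomes and $\delta=0$. Both maps preserve $\preceq$.

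A given receiver gets at least one packet in a gossip slot with probability
\[
q=1-\Big(1-\frac{p_v}{n-1}\Big)^{n-1}\le p_v ,
\]
denoted by $\tilde p_v$ in \cite{HA}. \emph{We assume $q>p$ throughout.}

\subsection{Costs and Problem Formulation}

The action cost $C(u)$ is $C_{\tx}\ge0$ for a transmission, $C_s\ge0$ for sampling and $0$ for idling. The objective is the long-run average of $\Sigma+C$, with optimal value $\rho$. As in \cite{HA}, the relative value function $U$ is the limit of relative value iteration started from zero.\footnote{The MDP is communicating \cite[Proposition~2]{HA}, and the iteration converges if all stationary policies have aperiodic chains \cite{SF}. They do: a slot with no source change and no successful link either fixes the state or leads to $(0,v)$, which such a slot fixes.} Put $W=\Sigma+U$, normalized by $W(0)=0$. Then
\begin{equation}\label{eq:bellman}
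W(s)=\Sigma(s)-\rho+\min_u Q(s,u),\qquad Q(s,u)=C(u)+\E W(F_u(s)).
\end{equation}
An action is \emph{optimal} if it attains this minimum.

\section{Properties of the Markov Decision Process}

By \cite[Propositions~3--5]{HA}, $W$ is nondecreasing and invariant under permutations of the receivers, and the best transmissions are those to an oldest receiver. We denote such a transmission by $\tx$. In particular, $W\ge0$.

Two consequences of \eqref{eq:bellman} are used repeatedly. First, let actions $u_t$ be chosen from past source and link outcomes, let $S_t$ be the resulting trajectory from $s$, and let $\nu$ be a stopping time of finite mean. Optional stopping gives
\begin{equation}\label{eq:dyn}
W(s)\le \E\Big[\sum_{t<\nu}\big(\Sigma(S_t)+C(u_t)-\rho\big)+W(S_\nu)\Big],
\end{equation}
with equality if all the actions are optimal. Second, $F_u(s)\succeq\hat F_u(s)$ implies
\begin{equation}\label{eq:loss}
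Q(s,u)-\min_{u'}Q(s,u')\ge \Sigma(s)-\rho+C(u)+\E W(\hat F_u(s))-W(s).
\end{equation}

Consider one version spreading by gossip alone, and let $Z_t$ count the receivers that it has not reached after $t$ slots. With $r=p_v/(n-1)$ and $1\le k\le n-1$,
\begin{equation}\label{eq:progress}
\PP(Z_1<k\mid Z_0=k)=1-(1-kr)^{n-k}\ge1-(1-r)^{k(n-k)}\ge q .
\end{equation}
Let $N$ be the mean time for $Z$ to go from $n-1$ to $0$, so that $1\le N\le(n-1)/q$. A \emph{refresh cycle} samples, transmits until a success, and idles until that packet has spread to all receivers. Its mean length is
\[
T=1+1/p+N\ge3 .
\]

\begin{lemma}[Basic Bounds]\label{lem:basic}
We have $\rho\le2\alpha nT+(C_s+C_{\tx}/p)/T$, and $W(0,m\one)\le m\rho/\alpha$ for $0\le m\le V_{\max}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\begin{proposition}[Activation]\label{prop:activation}
If idling is optimal at $(a,m,\ldots,m,m+d)$, then $(q-p)d\ge p(nm-\rho)$.
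\end{proposition}
\begin{proof}See Appendix~\ref{app:activation}.\end{proof}

\section{The Frozen-Source Problem}

In the \emph{frozen problem}, the state moves by $\hat F_u$, actions are free, and the total expected cost $\E\sum_{t\ge0}\Sigma(\hat S_t)$ is minimized. Let $\Phi(s)$ be its value, defined for all real states with $0\le a\le m(v)$. We now solve this problem.

Define $H_k=\E[\sum_{t\ge0}Z_t\mid Z_0=k]$ for $0\le k\le n-1$, and $H_n=H_{n-1}+n/p$. Put
\[
\phi_0=0,\qquad \phi_k=k/p-(H_k-H_{k-1}),\quad 1\le k\le n .
\]
Thus $\phi_1=1/p-1/q$ and $\phi_n=0$. Using common link outcomes shows that $H_k$ is nondecreasing. For $1\le k<n$, \eqref{eq:progress} then gives $k=H_k-\E[H_{Z_1}\mid Z_0=k]\ge q(H_k-H_{k-1})$, and hence
\begin{equation}\label{eq:phi}
0<k\phi_1\le\phi_k\le k/p,\qquad 1\le k\le n-1 .
\end{equation}
For a level $x\ge0$, let $k_x(v)=|\{i:v_i>x\}|$, so that $\Sigma=\int_0^\infty k_x\,dx$. Define
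\begin{equation}\label{eq:Xi}
\Psi(v)=\int_0^\infty\phi_{k_x(v)}\,dx,\qquad
\Xi(v)=\inf_{\sigma}\E\big[n\,m(v)\,\sigma+\Psi(G^\sigma v)\big].
\end{equation}
Here and below, $\sigma$ ranges over stopping times of the gossip outcomes with $\sigma\ge1$ and finite mean. Conditioning on the first slot gives the identity below. Waiting until a freshest version has spread gives the bound:
\begin{equation}\label{eq:Xirec}
\Xi(v)=n\,m(v)+\E\min\{\Psi(Gv),\Xi(Gv)\},\qquad 0\le\Xi(v)\le n\,m(v)N .
\end{equation}
For $s=(a,v)$, let $v^{[j]}$ be $v$ with its $j$ largest entries replaced by $a$. Define
\begin{align}
A(s)&=\min_{1\le j\le n}\Big\{\frac{jna}{p}+\sum_{i=0}^{j-1}\Psi(v^{[i]})+\Xi(v^{[j]})\Big\},\label{eq:A}\\
\Delta(s)&=A(s)-\Xi(v),\qquad X(s)=\min\{A(s),\Xi(v)\},\qquad
\Gamma(s)=\E\big[X(a,Gv)-X(0,Gv)\big].\nonumber
\end{align}
These functions depend on the model only through $n$, $p$ and $p_v$. They are piecewise linear: for a fixed ordering of $v$, \eqref{eq:Xi} is a stopping problem on the finite chain that records whose initial version each receiver holds.

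\begin{proposition}[Frozen Solution]\label{prop:frozen}
Let $\Phi_0(v)=\int_0^\infty H_{k_x(v)}\,dx$. Then $\Phi=\Phi_0+X$. The quantities $\hat Q(s,u)=\Sigma(s)+\E\Phi(\hat F_u(s))-\Phi_0(v)$ are
\begin{equation}\label{eq:Qhat}
\hat Q(s,\tx)=pA(s)+(1-p)X(s),\qquad \hat Q(s,\sa)=\Xi(v),\qquad \hat Q(s,\id)=\Xi(v)+\Gamma(s).
\end{equation}
Moreover, $X(a,v)\ge X(0,v)$, so that $\Gamma\ge0$.
\end{proposition}

\begin{proof}
From a given state only finitely many states are reachable. The cost is positive except at the absorbing state $0$, which a refresh cycle reaches. In such a stochastic shortest path problem, the value is the unique solution of Bellman's equation vanishing at $0$, value iteration converges to it, and every minimizing stationary policy is optimal \cite{BT}.

Value iteration shows that $\Phi$ is nondecreasing and symmetric in the receivers. Up to a permutation, serving an oldest receiver leaves a state no larger than serving any other. Thus $\Phi$ also solves the Bellman equation restricted to $\{\tx,\id,\sa\}$, whose solution is likewise unique. We check that $\Phi_0+X$ solves it.

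Call $\Sigma(s)+\E\Phi_0(\hat F_u(s))-\Phi_0(v)$ the \emph{excess} of a slot. We compute it level by level. In a gossip slot, $k_x$ moves as $Z$ for $x\ge m(v)$ and contributes $0$, while it stays at $n$ for $x<m(v)$. Under $\tx$, a level $x\ge a$ contributes $p\phi_{k_x}$, and a level $x<a$ contributes $n$. The excess is therefore
\begin{equation}\label{eq:excess}
n\,m(v)\ \text{ in a gossip slot},\qquad na+p\Psi(v)\ \text{ under }\tx .
\end{equation}

Since $\Xi$ vanishes on profiles with minimum $0$, we have $A(0,v)=\Psi(v)\le A(a,v)$. Hence $X(a,v)\ge X(0,v)=\min\{\Psi(v),\Xi(v)\}$. Also
\begin{equation}\label{eq:Arec}
A(a,v)=na/p+\Psi(v)+X(a,v^{[1]}),
\end{equation}
because the right side only adds to \eqref{eq:A} a term $j=n+1$ that is no smaller than the term $j=n$.

By \eqref{eq:Xirec}, \eqref{eq:excess} and \eqref{eq:Arec}, the action values computed from $\Phi_0+X$ are those in \eqref{eq:Qhat}. Their minimum is $X(s)$, as required.
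\end{proof}

Let $\hat\pi$ be the following optimal frozen policy. It uses $\tx$ if $\Delta<0$. Otherwise it samples if $a>0$ and idles if $a=0$.

\begin{lemma}[Draining Time]\label{lem:time}
From any state, $\hat\pi$ samples at most once and reaches $0$ at a time $\nu$ with $\E\nu\le2T$ and $\E[\nu(\nu+1)/2]\le4T^2$. If at most $k$ receivers have positive VAoI in $s$, then
\begin{equation}\label{eq:lip}
\Phi(s)\le\Phi((s-c)^+)+3ckT\qquad\text{for all }c\ge0 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:time}.\end{proof}

We next find where $\Delta$ changes sign. Given $a,v_1,\ldots,v_{n-1}$, write
\begin{equation}\label{eq:sd}
v^d=\big(v_1,\ldots,v_{n-1},\max_{i<n}v_i+d\big),\qquad s_d=(a,v^d),\qquad d\ge0 .
\end{equation}
After relabeling the receivers, every state has this form. Let $\eta\ge1$ be the number of gossip slots until receiver $n$ first gets a packet, and set
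\begin{equation}\label{eq:dcirc}
d^\circ=\inf_\sigma d_\sigma,\qquad
d_\sigma=\frac{\E[n\,m(v^0)\,\sigma+\Psi(G^\sigma v^0)]-A(s_0)}{\phi_1\,\PP(\eta\le\sigma)},\qquad
\beta=n+\frac1p .
\end{equation}

\begin{lemma}[Sign Changes]\label{lem:sign}
\leavevmode
\begin{enumerate}
\item[(a)] For $0\le a\le a'\le m(v)$, we have $\Delta(a',v)-\Delta(a,v)\ge\beta(a'-a)$.
\item[(b)] $\Delta(s_d)$ has the sign of $d-d^\circ$, and $|\Delta(s_d)|\ge\frac{q-p}{p}|d-d^\circ|$.
\item[(c)] If $v_1=\cdots=v_{n-1}=m$, then
\begin{gather}
A_0:=A(s_0)=\frac{na}{p}+\inf_\sigma\E\big[na\sigma+(m-a)\phi_{Z_\sigma}\mid Z_0=n-1\big],\label{eq:A0}\\
\Xi(v^d)=\min\Big\{nm+(1-q)\phi_1d,\ \frac{nm}{q}\Big\},\qquad d^\circ=\frac{p}{q-p}(nm-A_0).\label{eq:family}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $j$ in \eqref{eq:A} and a stopping time $\sigma$ in $\Xi(v^{[j]})$. Each of the $j$ profiles $v^{[1]},\ldots,v^{[j-1]},G^\sigma v^{[j]}$ has $k_x=n$ for $x<a$. For $a\le x<m(v)$, its $k_x$ is a number at most $n-1$ that depends on neither $x$ nor $a$. Higher levels do not depend on $a$. By \eqref{eq:phi}, the expression being minimized is thus affine in $a$, with slope at least
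\[
jn/p+n\E\sigma-j(n-1)/p\ge\beta .
\]
Taking the infimum preserves this bound on increments, and $\Xi(v)$ does not depend on $a$.

(b) Replacing the largest entry removes $d$, so $A(s_d)=A(s_0)+\phi_1d$. Packets from an oldest receiver change nothing. Hence $G^tv^d$ and $G^tv^0$ differ only by $d$ in their largest entry for $t<\eta$, and they coincide for $t\ge\eta$. It follows that
\[
\Delta(s_d)=\sup_\sigma\ \phi_1\PP(\eta\le\sigma)\,(d-d_\sigma).
\]
The coefficients lie between $\phi_1q=(q-p)/p$ and $\phi_1$, which proves (b).

(c) Let $w=(m,\ldots,m,a)$. At the state $(a,w)$, one more receiver obtains VAoI $a$ with probability $p_v$ under sampling, and with probability $p<p_v$ under $\tx$. By monotonicity and symmetry, sampling is optimal there in the frozen problem. Thus $X(a,w)=\Xi(w)$, and \eqref{eq:Arec} gives \eqref{eq:A0}.

Put $e=\E\min\{\sigma,\eta\}\in[1,1/q]$. Then $\PP(\eta\le\sigma)=qe$, so the objective defining $\Xi(v^d)$ is at least $nme+(1-qe)\phi_1d$. This is affine in $e$, and its endpoint values are attained by $\sigma=1$ and $\sigma=\eta$. Finally, since $A_0\ge0$,
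\[
d_\sigma=\frac{p}{q-p}\cdot\frac{nm\E\sigma-A_0}{e}\ge\frac p{q-p}(nm-A_0),
\]
with equality at $\sigma=1$.
\end{proof}

\section{Approximation of the Relative Value Function}

The frozen value grows without bound with the VAoIs. Its distance from $W$ stays bounded, even next to the truncation level.

\begin{proposition}[Uniform Approximation]\label{prop:approx}
For every $V_{\max}$ and $s\in\mathcal S$,
\[
-9\alpha nT^2\le W(s)-\Phi(s)\le4\alpha nT^2+2TC_{\tx}+2C_s .
\]
\end{proposition}

\begin{proof}
Run a real trajectory $S_t$ and a frozen trajectory $\hat S_t$ from $s$, with the same actions and link outcomes. If $J_t$ counts the source changes before slot $t$, induction gives
\begin{equation}\label{eq:sandwich}
\hat S_t\preceq S_t\preceq\hat S_t+J_t .
\end{equation}

For the upper bound, choose actions by applying $\hat\pi$ to $\hat S_t$ until it reaches $0$ at time $\nu$, and then sample once. The time $\nu$ is independent of the source, and $S_{\nu+1}\preceq(0,J_{\nu+1}\one)$. Lemma~\ref{lem:basic} gives $\E W(S_{\nu+1})\le\rho\,\E[\nu+1]$, which cancels the terms $-\rho$ in \eqref{eq:dyn}. Therefore
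\[
W(s)\le\Phi(s)+\alpha n\,\E[\nu(\nu+1)/2]+C_{\tx}\E\nu+2C_s ,
\]
and Lemma~\ref{lem:time} gives the stated bound.

For the lower bound, let $S_t$ follow an optimal policy. Let $S_t^0$ be a real trajectory from $0$ with the same actions and outcomes. Then $S_t^0\preceq S_t$, and every coordinate of $S_t^0$ is at most $J_t$. With \eqref{eq:sandwich}, this gives $S_t-S_t^0\succeq(\hat S_t-J_t)^+$. Apply \eqref{eq:dyn} over a fixed horizon $h$ to both real trajectories, with equality for $S_t$. Subtracting and using $W(S_h)\ge W(S_h^0)$ yields
\begin{equation}\label{eq:lower}
W(s)\ge\E\sum_{t<h}\Sigma\big((\hat S_t-J_t)^+\big).
\end{equation}

Put $c=3\alpha T$ and $y_t=(\hat S_t-J_t-c)^+$, and let $k_t$ count the positive receiver entries of $y_t$. The map $\hat F_u$ only copies coordinates, takes minima and resets to zero, so it commutes with $x\mapsto(x-b)^+$ for $b\ge0$. Hence $y_{t+1}=(\hat F_{u_t}(y_t)-\delta_t)^+$. Write $\E_t$ for expectation given the past. The frozen Bellman inequality and \eqref{eq:lip} give
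\begin{align*}
\Phi(y_t)&\le\Sigma(y_t)+\E_t\Phi(\hat F_{u_t}(y_t))\\
&\le\Sigma(y_t)+ck_t+\E_t\Phi(y_{t+1})\\
&\le\Sigma\big((\hat S_t-J_t)^+\big)+\E_t\Phi(y_{t+1}).
\end{align*}
The states $y_t$ are bounded and eventually zero, because $J_t\to\infty$ almost surely. Summing over $t$ and using \eqref{eq:lower} gives $W(s)\ge\Phi((s-c)^+)$. By \eqref{eq:lip}, this is at least $\Phi(s)-9\alpha nT^2$.
\end{proof}

\section{Optimal Policy for Transmission, Sampling and Idling}

Our error bounds are expressed through the constant
\[
K=15\alpha nT^2+3TC_{\tx}+3C_s ,
\]
which depends on neither the state nor $V_{\max}$.

\begin{theorem}[Decision Rule]\label{thm:rule}
Assume symmetric links and $q>p$. The following hold at every $s\in\mathcal S$.
\begin{enumerate}
\item[(i)] If $\Delta(s)<-K$, every optimal action is a transmission.
\item[(ii)] If $\Delta(s)>K$, no transmission is optimal.
\item[(iii)] If $\Gamma(s)>K$, idling is not optimal.
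\item[(iv)] If $\Delta(s')>K$ for every $s'$ that can follow $s$ under sampling, idling is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:approx}, $W-\Phi$ takes values in an interval of length $K_0=13\alpha nT^2+2TC_{\tx}+2C_s$. By \eqref{eq:lip} and \eqref{eq:sandwich},
\[
0\le\E\Phi(F_u(s))-\E\Phi(\hat F_u(s))\le3\alpha nT\le\alpha nT^2 .
\]
Adding the action costs, we obtain for all $u,u'$
\begin{equation}\label{eq:Qerr}
\big|[Q(s,u)-Q(s,u')]-[\hat Q(s,u)-\hat Q(s,u')]\big|\le K .
\end{equation}
If $\Delta(s)<0$, then \eqref{eq:Qhat} gives $\hat Q(s,\tx)-\hat Q(s,u)\le\Delta(s)$ for $u\in\{\id,\sa\}$. This proves (i). Part (iii) follows from $\hat Q(s,\id)-\hat Q(s,\sa)=\Gamma(s)$.

For (ii), let $s^{[1]}=(a,v^{[1]})$. When $\Delta(s)>0$,
\[
\Sigma(s)-p\big[\Phi(s)-\Phi(s^{[1]})\big]=\hat Q(s,\tx)-X(s)=p\Delta(s).
\]
Since $pT\ge1$, Lemma~\ref{lem:basic} gives $\rho-C_{\tx}\le p(2\alpha nT^2+C_s)$. The right side of \eqref{eq:loss} for $u=\tx$ is therefore
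\[
\Sigma(s)-p\big[W(s)-W(s^{[1]})\big]-\rho+C_{\tx}
\ge p\big[\Delta(s)-K_0-2\alpha nT^2-C_s\big]\ge p[\Delta(s)-K]>0 .
\]

For (iv), the state $(0,v)$ can follow sampling, so $\Delta(s)\ge\Delta(0,v)>K$. By (ii), idling or sampling is optimal at $s$. Suppose sampling is. Again by (ii), the optimal continuation is a second gossip slot. Replace these two actions by idling and then sampling. The receiver VAoIs are unchanged, the action cost is no larger, and the final transmitter VAoI is $0$. By \eqref{eq:dyn} and monotonicity, $Q(s,\id)\le Q(s,\sa)$.
\end{proof}

\section{Location of the Sampling Threshold}

Let $\tau(v)$ be the least feasible $a$ at which sampling is optimal, with $\tau(v)=m(v)+1$ if there is none. By \cite[Theorem~1]{HA}, sampling is optimal exactly at the feasible $a\ge\tau(v)$. Our prediction for this threshold is
\[
a^\circ(v)=\sup\big(\{0\}\cup\{a\in[0,m(v)]:\Delta(a,v)<0\}\big).
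\]
Write $f_\sigma=\E[\phi_{Z_\sigma}\mid Z_0=n-1]$.

\begin{theorem}[Sampling Threshold]\label{thm:sampling}
Assume symmetric links and $q>p$.
\begin{enumerate}
\item[(a)] Every profile with $a^\circ(v)>(1-p_v)^{-n}K/\beta$ satisfies $|\tau(v)-a^\circ(v)|\le K/\beta+1$.
\item[(b)] Every profile $v=(m,\ldots,m,m+d)$ satisfies $|\tau(v)-a^\circ(v)|\le K/(nq)+1$, and
\begin{equation}\label{eq:acirc}
a^\circ(v)=\left[\sup_\sigma\frac{(n-f_\sigma)m-(q-p)d/p}{n/p+n\E\sigma-f_\sigma}\right]^+ .
\end{equation}
\item[(c)] For every $m\le V_{\max}$, we have $|\tau(m\one)-\kappa m|\le K/\beta+1$, where
\[
\kappa=\sup_\sigma\frac{n-f_\sigma}{n/p+n\E\sigma-f_\sigma}\in\Big[\frac{p}{1+pN},\ \frac p{1+p}\Big].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sign}(a) gives $\Delta(a,v)\le-\beta(a^\circ-a)$ for $a<a^\circ$, and $\Delta(a,v)\ge\beta(a-a^\circ)$ for $a>a^\circ$. By Theorem~\ref{thm:rule}, we have $\tau(v)\ge a^\circ-K/\beta$, and no transmission is optimal for $a>a^\circ+K/\beta$. It remains to rule out idling. The term $+1$ accounts for rounding and for the convention $\tau=m(v)+1$.

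(a) With probability $(1-p_v)^n$, every gossip link fails and $Gv=v$. For $a>a^\circ>0$,
\[
X(a,v)-X(0,v)=-\Delta(0,v)\ge\beta a^\circ .
\]
The other outcomes contribute nonnegative terms to $\Gamma$. Thus $\Gamma(a,v)>K$, and Theorem~\ref{thm:rule}(iii) applies.

(b) Here $Gv=m\one$ with probability at least $q$. We have $X(0,m\one)=0$ and $X(a,m\one)=\min\{A_0,nm\}\ge na$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma(a,v)\ge qna ,
\end{equation}
and idling is not optimal for $a>K/(nq)$. Since $\beta\ge nq$, the error bound follows.

By Lemma~\ref{lem:sign}, $\Delta(a,v)<0$ exactly when $A_0<nm-(q-p)d/p$. By \eqref{eq:A0}, this holds exactly when $a$ is below the supremum in \eqref{eq:acirc}. Since $0\le f_\sigma<n/p$ and $\E\sigma\ge1$, that supremum is at most $pm/(1+p)\le m$. This proves \eqref{eq:acirc}.

(c) Setting $d=0$ gives $a^\circ=\kappa m$ and the upper bound on $\kappa$. Stopping when $Z$ reaches $0$ gives the lower bound. We have $\beta\le nT$, and $\rho T\le K$ by Lemma~\ref{lem:basic}. So $a>K/\beta$ implies $nm\ge na>\rho$, and Proposition~\ref{prop:activation} rules out idling.
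\end{proof}

\begin{remark}
The slope $\kappa$ does not depend on $C_s$, $C_{\tx}$ or $\alpha$. When the receivers are very stale, the dominant price of a sample is the slot by which it delays the next delivery. Even free sampling therefore has a threshold that grows linearly in $m$.
\end{remark}

\section{Location of the VAoI-Difference Threshold}

Part (a) below concerns the optimal action on an arbitrary profile. Part (b) locates the pairwise switch between transmitting and idling studied in \cite[Theorem~2]{HA}.

\begin{theorem}[VAoI-Difference Threshold]\label{thm:difference}
Assume symmetric links and $q>p$. Fix any feasible $a,v_1,\ldots,v_{n-1}$, and consider the states $s_d\in\mathcal S$ of \eqref{eq:sd}.
\begin{enumerate}
\item[(a)] Let $d^\circ$ be given by \eqref{eq:dcirc}. If $d<d^\circ-\frac{pK}{q-p}$, every optimal action is a transmission. If $d>d^\circ+\frac{pK}{q-p}$, no transmission is optimal.
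\item[(b)] Suppose $v_1=\cdots=v_{n-1}=m$. With $A_0$ from \eqref{eq:A0}, put
\[
D=q\min\{A_0,nm\}-pA_0,\qquad
d^\dagger=\frac p{q-p}\Big(nm+\max\Big\{\frac{D}{1-q+p},\ \frac{qD}{p}\Big\}\Big).
\]
Then $Q(s_d,\tx)<Q(s_d,\id)$ for $d<d^\dagger-\frac{qK}{q-p}$, and $Q(s_d,\tx)>Q(s_d,\id)$ for $d>d^\dagger+\frac{qK}{q-p}$. If also $a=0$, then
\[
d^\circ=d^\dagger=\frac{np}{q-p}\,m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:sign}(b) and Theorem~\ref{thm:rule}(i)--(ii).

For (b), put $z=(q-p)d/p-nm=q\phi_1d-nm$. Proposition~\ref{prop:frozen} and \eqref{eq:excess} give
\[
\hat Q(s_d,\tx)=p(A_0+\phi_1d)+(1-p)X(s_d),\qquad
\hat Q(s_d,\id)=nm+qX(s_0)+(1-q)X(s_d).
\]
By \eqref{eq:family}, $X(s_d)=\min\{A_0+\phi_1d,\ nm+(1-q)\phi_1d,\ nm/q\}$. Substituting,
\[
\hat Q(s_d,\tx)-\hat Q(s_d,\id)
=\min\Big\{z+q(A_0-nm)^+,\ \ (1-q+p)z-D,\ \ \frac pq z-D\Big\}.
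\]
All three affine functions have slope at least $p/q$ in $z$, and their minimum vanishes at the largest of their roots.

The first root can be omitted. If $A_0\le nm$, it equals $0$ while $D\ge0$. If $A_0>nm$, then $q(1-q+p)\ge p$ gives
\[
q(1-q+p)(nm-A_0)\le p(nm-A_0)\le D ,
\]
so the first root is at most the second. The frozen difference thus vanishes at $d^\dagger$ and has slope at least $(q-p)/q$ in $d$. Now apply \eqref{eq:Qerr}. For $a=0$, we have $A_0=D=0$.
\end{proof}

\begin{remark}
For fixed parameters, part (a) settles whether to transmit on all but $O(V_{\max}^n)$ of the $\Theta(V_{\max}^{n+1})$ states. On the profiles of part (b), \eqref{eq:Gamma} shows that idling is never optimal when $a>K/(nq)$. For such $a$, the action that replaces transmission as $d$ grows is sampling.
\end{remark}

\begin{corollary}[Planar Boundary]\label{cor:plane}
If $np^2\le q-p$, then $\Delta(a,m,\ldots,m,m+d)<0$ exactly when
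\[
m>\Big(\frac1p+N\Big)a+\frac{q-p}{np}\,d .
\]
In particular, $\kappa=p/(1+pN)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sign}, $\Delta<0$ is equivalent to $A_0<nm-(q-p)d/p$. If $a>p(m-a)$, both this and the displayed inequality fail, because $A_0\ge na(1/p+1)>nm$ and $N\ge1$.

Let $a\le p(m-a)$. By \eqref{eq:phi}, stopping at $Z=k$ in \eqref{eq:A0} costs at least $ak(q-p)/(p^2q)\ge nak/q$. By \eqref{eq:progress}, continuing until $Z=0$ costs at most $nak/q$. Hence $A_0=na(1/p+N)$.
\end{proof}

\begin{remark}
The links simulated in \cite{HA} have $n=2$, $p=0.4$ and $q=0.8$. Corollary~\ref{cor:plane} applies and gives the plane $m=3.75a+0.5d$. With the source rate and costs used there, $K\approx237$. Our two-sided bounds for that example are therefore informative only at truncation levels well above the simulated $V_{\max}=20$.
\end{remark}

\section{Sharpness of the Error Bounds}

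Fix $n$ and $p_v$, and let $C_{\tx}=C_s=0$. Since $pT\le N+2$, we have $K=O(\alpha/p^2)$. As $\alpha/p\to\infty$, the errors in Theorems~\ref{thm:sampling}(c) and \ref{thm:difference}(a) are thus $O(\alpha/p)$. None of these three orders can be reduced.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $n\ge2$ and $p_v\in(0,1)$ there is $c>0$ with the following property. If $C_{\tx}=C_s=0$, $\alpha/p\ge1/c$ and $V_{\max}\ge\alpha/p^2$, then there is a state $s_0=(a,m\one)$ at which only transmissions are optimal, and
\[
\Delta(s_0)\ge c\,\frac{\alpha}{p^2},\qquad d^\circ\le-c\,\frac\alpha p,\qquad \tau(m\one)-\kappa m\ge c\,\frac\alpha p .
\]
\end{theorem}

\begin{proof}
Let $\epsilon\in(0,1)$ be a constant, chosen below in terms of $n$ and $p_v$. Put $R=\lfloor\epsilon\alpha/p\rfloor$ and $M=\lceil R/(4p)\rceil$. For large $\alpha/p$, we have $p<\min\{q,1/8\}$ and $R\ge16(N+2)$. Lemma~\ref{lem:basic} gives $\rho\le2\alpha n(N+2)/p$. Hence
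\begin{equation}\label{eq:scales}
R\le M,\qquad M+R\le\frac{R}{2p}\le V_{\max},\qquad nM-\rho\ge\frac{nR}{8p}.
\end{equation}

Suppose that sampling is optimal at both $(R,M\one)$ and $(R,(M+R)\one)$. At the first state, \eqref{eq:loss} gives
\begin{equation}\label{eq:need}
W(R,M\one)-W(0,M\one)\ge nM-\rho\ge\frac{nR}{8p}.
\end{equation}

Now run, from $(0,M\one)$, an optimal policy that samples at $(R,(M+R)\one)$. Copy its actions and outcomes in a second system started from $(R,M\one)$. Stop after the first sample or successful transmission. Until then the two systems have the same profiles and costs, and a sample merges them. Before stopping, a transmission is chosen only while fewer than $R$ source changes have occurred. A success therefore comes first with probability at most $pR/\alpha\le\epsilon$.

After such a success, the second system is at a state $s^*$ in which one receiver has VAoI at most $2R$ and all have VAoI at most $M+R$. From $s^*$, idle until that receiver's version has spread, and then sample. The spreading time $\nu$ has $\E\nu=N$ and, by \eqref{eq:second}, $\E[\nu(\nu+1)/2]\le N^2$. By \eqref{eq:dyn} and Lemma~\ref{lem:basic},
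\[
W(s^*)\le n(M+R)(N+1)+\alpha nN^2+2R\rho/\alpha\le BR/p ,
\]
where $B$ depends only on $n$ and $p_v$. Apply \eqref{eq:dyn} to both systems and use $W\ge0$ to get
\[
W(R,M\one)-W(0,M\one)\le\epsilon BR/p .
\]
Choosing $\epsilon<n/(8B)$ contradicts \eqref{eq:need}.

So sampling is not optimal at $s_0=(R,m\one)$ for some $m\in\{M,M+R\}$. Neither is idling, by Proposition~\ref{prop:activation} and \eqref{eq:scales}. At this state,
\[
\Delta(s_0)=A_0-nm\ge\frac{nR}{2p},\qquad d^\circ=-\frac{p\,\Delta(s_0)}{q-p}\le-\frac{nR}{2}.
\]
Finally, $\tau(m\one)>R$ while $\kappa m\le pm\le R/2$. Since $R\ge\epsilon\alpha/(2p)$, the theorem follows.
\end{proof}

\section{Conclusion}

For symmetric links with $q>p$, the relative value function lies within a constant of the value of a frozen-source problem, which reduces to optimal stopping of uncontrolled gossip. This locates the transmission boundary on every profile up to a bounded window. It also locates the sampling threshold when all receivers but the oldest agree, and whenever the predicted threshold is large. In the first case the stopping problem has only $n$ states, while for general profiles its size can grow exponentially with $n$.

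We make no claim about the order of the optimal actions inside the window. We have not shown that the dependence of $K$ on $n$ or on the costs is optimal, and we have not treated $q\le p$ or heterogeneous links.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Suppose that, at every $t<\nu$, the conditional mean of the remaining time $\nu-t$ is at most $b$. Then
\begin{equation}\label{eq:second}
\E[\nu(\nu+1)/2]=\E\sum_{t<\nu}(\nu-t)\le b\,\E\nu\le b^2 .
\end{equation}
This applies to the spreading time with $b=N$, and to a refresh cycle with $b=T$.

Repeat refresh cycles forever. Their lengths are i.i.d.\ and independent of the source. After the first cycle, each receiver VAoI is at most the number of source changes since the previous cycle began. By \eqref{eq:second}, the expected VAoI cost of a cycle is at most $\alpha n(T^2+T^2)$. Its expected action cost is $C_s+C_{\tx}/p$. Dividing by $T$ bounds the average cost of this rule, which is at least $\rho$ by \eqref{eq:dyn}.

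For the second bound, we claim that for $s,s',s''\in\mathcal S$ and $\lambda\in[0,1]$,
\[
\lambda s+(1-\lambda)s'\preceq s''\quad\Longrightarrow\quad\lambda W(s)+(1-\lambda)W(s')\le W(s'').
\]
This holds for the initial iterate $\Sigma$. For a fixed action and outcome, each coordinate of $F_u$ is nondecreasing and concave, so the relation on the left passes to the next states. Using the minimizing action of $s''$ at all three states proves the claim for the next iterate, and hence for the limit.

Consequently $W(0,m\one)\le mW(0,\one)$. From the state $0$, every action leads to a state $\succeq(0,\one)$ when $\delta=1$. Since $W\ge0$, \eqref{eq:bellman} gives $\rho\ge\alpha W(0,\one)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:activation}}\label{app:activation}

Write $s_d=(a,m,\ldots,m,m+d)$. From $s_0$, the receivers stay equal until a transmission succeeds, so an optimal policy may address all transmissions until then to receiver $n$. Copy its actions and outcomes from $s_d$. The two systems differ only in $v_n$, by at most $d$, and they merge when receiver $n$ gets any packet. This has probability at least $p$ in each slot. By \eqref{eq:dyn}, $W(s_d)-W(s_0)\le d/p$. If idling is optimal at $s_d$, then \eqref{eq:loss} gives
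\[
0\ge nm+d-\rho-q\,[W(s_d)-W(s_0)]\ge nm-\rho-(q-p)d/p ,
\]
as claimed. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}

A failed transmission leaves the frozen state unchanged, so $\hat\pi$ repeats it until a success. After one sample, $a$ remains $0$ and no further sample is taken. When $m(v)=0$, we have $\Delta=\Psi\ge0$, and $\hat\pi$ only idles. A trajectory therefore consists of four periods, any of which may be empty:
\begin{enumerate}
\item initial transmissions with $a>0$, up to the first success;
\item further transmissions with $a>0$, followed by gossip slots with $m(v)>0$;
\item transmissions with $a=0$, up to a success;
\item gossip slots with $m(v)=0$.
\end{enumerate}
Periods 1 and 3 each have mean length at most $1/p$, and period 4 has mean length at most $N$.

During period 2, the smallest receiver VAoI is a constant $m'>0$, and $a=m'$ in every transmission slot. By \eqref{eq:excess}, each slot of this period has excess at least $nm'$. All excesses are nonnegative. Their expected total from the start of the period is the value of $X$ there, which is at most $nm'N$ by \eqref{eq:Xirec}. So period 2 has mean length at most $N$.

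Hence $\E\nu\le2/p+2N\le2T$ from every state. Since $\hat\pi$ is stationary, \eqref{eq:second} gives the second moment bound.

To prove \eqref{eq:lip}, start from $s$ and use the actions that $\hat\pi$ takes from $(s-c)^+$ until that trajectory reaches $0$. Then perform one refresh cycle. The mean total duration is at most $3T$. The map $x\mapsto(x-c)^+$ commutes with $\hat F_u$, and frozen VAoIs never increase. Each slot therefore costs at most $ck$ more than on the trajectory from $(s-c)^+$. \hfill$\blacksquare$

\end{document}
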